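# Hölder Bounds along Back-Door Paths for Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the confounding bias $|E[Y|t]-E[Y|do(t)]|$ when the unobserved confounder $U$ has several, possibly dependent, components. Assaad et al. (2021) bound it by one Hölder product: the strength of $U\to T$ times the strength of $U\to Y$. For every pair of Hölder exponents, we prove a bound that multiplies strengths along individual back-door paths. It contains their theorem. It can also be smaller, by an arbitrarily large factor, than the best bound available from the overall strengths of $U$. For exponent 2 its coefficients are optimal in every graph, and linear-Gaussian confounders are the worst case. We then allow the covariates to be proxies or colliders, and determine the worst-case bias up to a constant factor for every graph and every pretreatment adjustment set.

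## 1 Introduction

Covariate adjustment recovers a treatment effect under ignorability, which the data cannot confirm. Sensitivity analysis replaces ignorability with limits on the strength of a hidden confounder $U$. Assaad et al. (2021) proved that, for $1/p+1/q=1$,

$$|E[Y|t]-E[Y|do(t)]|\le\Big[\int|p(u|t)-p(u)|^p\,du\Big]^{1/p}\Big[\int|E[Y|t,u]-E[Y|t]|^q\,du\Big]^{1/q}.\tag{1}$$

This bound treats $U$ as one variable, as do later bounds of the same form (Chernozhukov et al., 2026; Ohnishi and Li, 2026). If one hidden variable mostly drives the treatment and another mostly drives the outcome, both factors are large, even when the bias is nearly zero. In linear models, Wright's (1934) path rule accounts for this. We give a nonparametric counterpart.

1. We extend (1) to $n$ dependent confounders, each with its own treatment and outcome sensitivity parameter (Theorem 1). The case $n=1$ implies (1) for all $p$. Section 4.1 shows an unbounded gain over existing bounds.
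2. We show that the coefficients are optimal for $p=2$, for every graph and every strength of dependence. For all $p$, they are asymptotically optimal under weak dependence (Theorem 2).
3. We extend the bound to graphs in which hidden variables cause the covariates, and prove a lower bound of the same order (Theorem 3). This is a quantitative form of the back-door criterion (Pearl, 2009). For M-bias we obtain the exact constant.

## 2 Methods

### 2.1 Basic setup

Let $T$ be the treatment, $Y$ a real outcome, $X$ the observed covariates, and $U=(U_1,\dots,U_n)$ the hidden confounders. Each $U_k$ may be discrete, continuous or vector-valued. We write $U_{-k}$ for all components except $U_k$, and $U_{\le k}$ for the first $k$.

**Assumption 1 (Latent ignorability).** The set $(U,X)$ satisfies the back-door criterion for the effect of $T$ on $Y$.

**Assumption 2 (Positivity).** $p(t|u,x)>0$ for all $t,u,x$.

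Fix $t$ and $x$. Unless stated otherwise, all distributions are conditional on $X=x$, and $\|f\|_p$ is the $L^p$ norm under the law of $U$. Put

$$\ell(u)=\frac{p(u|t)}{p(u)}=\frac{p(t|u)}{p(t)},\qquad m(u)=E[Y|t,u].$$

We assume that the means $E[Y|t]=E[\ell m]$ and $E[Y|do(t)]=E[m]$ exist. Their difference is

$$\operatorname{bias}(t)=E[(\ell-1)m].\tag{2}$$

### 2.2 Componentwise Hölder bounds on the confounding bias

Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$. We measure the strength of $U_k$ by leaving it out:

$$\Delta_{kT}=\frac{p(t|U)-p(t|U_{-k})}{p(t)},\qquad \Delta_{kY}=m(U)-g_k(U_{-k}).$$

The natural centering is $g_k=E[Y|t,U_{-k}]$, but any function of $U_{-k}$ is allowed. The *treatment* and *outcome sensitivity parameters* of $U_k$ are

$$B^p_{kT}=\|\Delta_{kT}\|_p,\qquad B^q_{kY}=\|\Delta_{kY}\|_q .$$

For $i<k$, let $Z$ consist of the $U_j$ with $j<k$ and $j\ne i$. The *dependence parameter* $B^p_{ik}\in[0,1]$ is the smallest constant such that

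$$|E[fg]|\le B^p_{ik}\,\|f\|_p\|g\|_q\quad\text{whenever }E[f|Z]=0,\tag{3}$$

where one of $f,g$ is a function of $(U_i,Z)$ and the other is a function of $(U_k,Z)$, in either order. For $p=2$ this is the conditional maximal correlation. For Gaussian $U$ and $p=2$ it is the absolute partial correlation. If the law of $U$ factorizes over a directed acyclic graph numbered in topological order, then $B^p_{ik}=0$ unless $U_i\to U_k$ is an edge.

For $a,b\in[0,\infty)^n$ and $\rho_{ik}\in[0,1)$, let $\mathcal M_p(a,b,\rho)$ be the class of models that satisfy Assumptions 1 and 2, have $\ell\in L^p$ and $m\in L^q$, and satisfy, for some centerings,

$$B^p_{kT}\le a_k,\qquad B^q_{kY}\le b_k,\qquad B^p_{ik}\le\rho_{ik}.$$

The bound is computed by passing strengths backwards along edges. Start from $\alpha=a$ and $\beta=b$. For $k=n,n-1,\dots,2$ and each $i<k$, update

$$\alpha_i\leftarrow\frac{\alpha_i+\rho_{ik}\alpha_k}{1-\rho_{ik}^2},\qquad \beta_i\leftarrow\frac{\beta_i+\rho_{ik}\beta_k}{1-\rho_{ik}}.\tag{4}$$

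Let $\alpha^*,\beta^*$ be the result when both denominators are replaced by $\sqrt{1-\rho_{ik}^2}$. Define

$$\mathcal B=\sum_k\alpha_k\beta_k,\qquad \mathcal B^*=\sum_k\alpha_k^*\beta_k^*\le\mathcal B .$$

Up to the denominators, $\alpha_k$ sums the products of strengths along directed paths from $U_k$ to $T$, and $\beta_k$ does the same for $Y$. Both are computed in $O(n^2)$ operations.

The direct term $a_kb_k$ can be refined to

$$D_k=\inf\,\|w\Delta_{kT}\|_{p'}\,\|\Delta_{kY}/w\|_{q'}\le a_kb_k,$$

where the infimum is over positive functions $w(U_k)$ and conjugate exponents $p',q'$.

**Theorem 1.** *Every model in $\mathcal M_p(a,b,\rho)$ satisfies*

$$|\operatorname{bias}(t)|\le\sum_{k=1}^n\big(D_k+\alpha_k\beta_k-a_kb_k\big)\le\mathcal B.\tag{5}$$

*If $p=2$, it also satisfies $|\operatorname{bias}(t)|\le\mathcal B^*$. If $n=1$, then $|\operatorname{bias}(t)|\le D_1$ without the moment conditions on $\ell$ and $m$.*

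The theorems are proved in the Supplementary Material.

### 2.3 Special cases

**One confounder.** Take $n=1$, $g_1=E[Y|t]$ and $w(u)=p(u)^{1/q}$. The two norms in $D_1$ become the two factors in (1), with the integrals restricted to $p(u)>0$. This gives the following.

**Corollary 1.** *When $U$ is treated as one component, the bound of Theorem 1 is at most the infimum of (1) over $p$.*

Theorem 1 applies to every grouping and ordering of the hidden variables. A finer grouping need not give a smaller bound, so one may take the minimum over groupings.

**Independent confounders.** If all $\rho_{ik}=0$, then

$$|\operatorname{bias}(t)|\le\sum_k B^p_{kT}B^q_{kY}.\tag{6}$$

**Two dependent confounders.** For $n=2$, $p=2$ and $\rho=\rho_{12}$,

$$|\operatorname{bias}(t)|\le\frac{a_1b_1+a_2b_2+\rho\,(a_1b_2+a_2b_1)}{1-\rho^2}.\tag{7}$$

The numerator has one term for each of the four back-door paths.

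### 2.4 Tightness

Let $S_p$ be the supremum of $|\operatorname{bias}(t)|$ over $\mathcal M_p(a,b,\rho)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *(i) For all $a,b,\rho$, with $\sigma^2=\sum_k(\alpha_k^*)^2$,*

$$\big(2\Phi(1/\sigma)-1\big)\,\mathcal B^*\le S_2\le\mathcal B^*.$$

*(ii) There is a constant $C_n$, depending only on $n$, such that for every $p\in[1,\infty]$ and $\sum_ka_k<1$,*

$$\big(1-C_n\max_{i<k}\rho_{ik}\big)\,\mathcal B\le S_p\le\mathcal B.$$

The two sides of (i) differ by less than $0.3\%$ when $\sigma\le1/3$. Scaling $a$ towards zero shows that every valid bound in terms of $(a,b,\rho)$ that is homogeneous of degree one in $a$ is at least $\mathcal B^*$. By (ii), the bound (6) is exact for every $p$ when $\sum_k a_k<1$.

*Remark.* The extremal confounders in (i) are linear-Gaussian, and $\mathcal B^*$ is the covariance that Wright's rule gives in that model. For regression slopes the bound is attained at all parameter values. If $E[Y|T,U]=\tau T+m(U)$, the least-squares slope has bias $\operatorname{Cov}(E[T|U],m)/\operatorname{Var}(T)$. Our proofs apply with $E[T|U]$ in place of $\ell$ and bound this by $\mathcal B^*/\operatorname{Var}(T)$. Equality holds when $T$ is the function $f$ of Section A.2 plus independent noise.

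### 2.5 Covariates caused by the confounders

The parameters $B^p_{ik}$ are conditional on $X=x$. When hidden variables cause covariates, this conditioning creates dependence. We now bound that dependence using the causal mechanisms.

Let $G$ be a directed acyclic graph on the components of $U$ and $X$, with the hidden nodes numbered in topological order.

**Assumption 3 (Bounded risk ratios).** The unconditional density of $(U,X)$ is a product of everywhere positive conditional densities $p_v$, one for each node $v$ given its parents in $G$. Changing only a hidden parent $u_i$ multiplies $p_v$ by at most $e^{2\lambda_{iv}}<\infty$.

Set $\lambda_{iv}=0$ when there is no edge. The strength of edges leaving observed nodes is unrestricted. Write

$$\lambda\otimes\mu=\operatorname{artanh}(\tanh\lambda\,\tanh\mu).$$

Start from $h_i=\sum_{v\in X}\lambda_{iv}$ and $J_{ij}=\sum_{v\in X}\min(\lambda_{iv},\lambda_{jv})$. For $k=n,\dots,2$, first record $\kappa_{ik}=\lambda_{ik}+J_{ik}$ for each $i<k$. Then, for each $i<k$ and each pair of distinct $i,j<k$, update

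$$\begin{aligned}h_i&\leftarrow h_i+\lambda_{ik}\otimes h_k,\\ J_{ij}&\leftarrow J_{ij}+J_{ik}\otimes J_{jk}+\lambda_{ik}\otimes J_{jk}+J_{ik}\otimes\lambda_{jk}+\min(\lambda_{ik},\lambda_{jk})\otimes h_k.\end{aligned}\tag{8}$$

An *open route* is a path $T\leftarrow U_i\cdots U_j\to Y$ through $G$ whose interior non-colliders are hidden, together with a directed path from each hidden collider, through hidden nodes, to a covariate. These added paths must be disjoint from each other and from the rest of the path. We allow $i=j$.

The *weight* of a route is $a_ib_j$ times the product of $\tanh\lambda_e$ over its edges $e$ in $G$, except that the two edges entering a collider contribute only the smaller of their two factors. Let $W$ be the largest weight of an open route, or zero if there is none.

**Theorem 3.** *(i) Under Assumption 3, $B^p_{ik}\le\tanh2\kappa_{ik}$ for all $p$ and $x$, and $B^2_{ik}\le\tanh\kappa_{ik}$.*

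*(ii) Let $a_k\le1$ for all $k$. Let $S^G_p$ be the supremum of $|\operatorname{bias}(t)|$ over models satisfying Assumptions 1–3 with $\ell\in L^p$, $m\in L^q$, $B^p_{kT}\le a_k$ and $B^q_{kY}\le b_k$. Compute $\mathcal B$ with $\rho_{ik}=\tanh2\kappa_{ik}$. Then*

$$\tfrac12W\le S_p^G\le\mathcal B\le CW,$$

*where $C$ depends only on the number of nodes and an upper bound on the $\lambda_{iv}$.*

In particular, the bound vanishes exactly when $X$ satisfies the back-door criterion in the graph of edges with positive strength. Otherwise it has the correct order, even when different edges weaken at different rates.

### 2.6 Treatment effect bounds

Let $\mathcal B(t,x)$ denote any of the upper bounds above. The triangle inequality gives the following.

**Corollary 2.** *The effect $E[Y|do(t_1),x]-E[Y|do(t_2),x]$ lies within $\mathcal B(t_1,x)+\mathcal B(t_2,x)$ of $E[Y|t_1,x]-E[Y|t_2,x]$.*

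Averaging over $X$ gives an interval for the average treatment effect. Our tightness results concern one treatment level at a time.

### 2.7 Calibration strategies

Assaad et al. (2021) calibrate conditional effects by hiding one covariate and assuming that all of $U$ is no stronger. Our parameters are themselves leave-one-out quantities, so each $U_k$ can be compared with a different covariate. Conditional maximal correlations among covariates give benchmarks for $\rho_{ik}$ when $p=2$. Such comparisons remain untestable.

## 3 Related Work

Ding and VanderWeele (2016) bound confounding by two risk ratios. Chernozhukov et al. (2026) give an $L^2$ product bound for general linear functionals, and Ohnishi and Li (2026) give sharp variance and range bounds for mediation. Dorn and Guo (2023) and Zhang and Zhao (2022) derive sharp bounds under constraints on treatment assignment. All of these measure $U$ as a whole. Cinelli et al. (2019) use graph structure in linear models. Collider bias has been quantified for particular graphs with binary or linear mechanisms (Greenland, 2003; Ding and Miratrix, 2015; Nguyen et al., 2019). Products of strengths along paths appear in Polyanskiy and Wu (2017) for directed paths, and in Rajput and Kumar (2026) for collider-free networks.

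Our proofs use several earlier ideas. The martingale decomposition is the usual one for the Efron–Stein inequality, and for $p=2$ the inequality behind (6) is its familiar covariance form. Covariance bounds for dependent coordinates were given by Föllmer (1982) using sup-norm influences, and by Carlen et al. (2013) and Menz (2014) using gradients. The Otto–Menz estimate in the last paper is also optimal for Gaussians.

The closest mathematical precedents are Peyre (2010), who bounds spectral gaps through conditional maximal correlations, and Kassabov (2011), who bounds the distance to an intersection of subspaces through their pairwise angles. Lemma 1(c) is two-subspace geometry of this kind, and we do not claim it as new. The inequalities in Lemma 2 are in essence due to Birkhoff (1957); see also Lee (2011). Reducing a connection to a path with disjoint branches follows Geiger and Pearl (1990). What we add is the bias bound for all Hölder exponents, its optimality, and the matching bounds under arbitrary adjustment.

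## 4 Examples

### 4.1 An unbounded gain

Let $U_1,U_2\in\{-1,1\}$ be independent, with $P(U_k=u)=(1-c_ku)/2$, $c_1=1/2$ and $c_2=\varepsilon\in(0,1/2]$. Let $T$ be binary, with

$$p(t|u)=\frac1{5(1-c_1u_1)(1-c_2u_2)}.$$

Then $U$ is uniform given $T=t$. Let $Y=\varepsilon U_1+U_2$ when $T=t$, and $Y=0$ otherwise. Here $B^1_{kT}=c_k$ and $(B^\infty_{1Y},B^\infty_{2Y})=(\varepsilon,1)$. The bound (6) is $3\varepsilon/2$, which equals the bias.

Now replace the outcome under $t$ by $U_1+\varepsilon U_2$. The law of $(U,T)$ and the law of $(T,Y,E[Y|T,U])$ do not change, but the bias becomes $1/2+\varepsilon^2$. So every valid bound determined by these two laws is at least $1/2$ in the first model.

This covers (1), the bound of Chernozhukov et al. (2026) with its correlation parameter unrestricted, and every model that constrains only $p(t|u)$. It also covers any sharpening of these that uses the full observed distribution.

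### 4.2 M-bias

Consider $T\leftarrow U_1\to X\leftarrow U_2\to Y$. Let $\Gamma$ be the smaller of the two risk ratio bounds $e^{2\lambda_{1X}}$ and $e^{2\lambda_{2X}}$. Theorem 3(i) gives $B^2_{12}\le\theta=(\Gamma-1)/(\Gamma+1)$, and (7) becomes

$$|\operatorname{bias}(t)|\le\tfrac14\big(\Gamma-\Gamma^{-1}\big)\,a_1b_2 .$$

This is attained whenever $a_1<\sqrt{1-\theta^2}$. Take independent fair signs $U_1,U_2$ and a sign $X$ with $p(x|u)=(1+\theta xu_1u_2)/2$. Set

$$p(t|u,x)=\tfrac12\Big(1+\frac{a_1u_1}{\sqrt{1-\theta^2}}\Big),\qquad m=\frac{b_2u_2}{\sqrt{1-\theta^2}}.$$

Given $X=x$, the two signs have mean zero and correlation $\theta x$. Hence $B^2_{1T}=a_1$, $B^2_{2Y}=b_2$, and the absolute bias is $a_1b_2\theta/(1-\theta^2)$, as claimed.

In linear models, M-bias contains the product of both collider coefficients (Ding and Miratrix, 2015). When both edges have small strength $\theta$, the linear formula is of order $\theta^2$, while the nonparametric worst case is of order $\theta$.

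## 5 Conclusions

The Hölder bound (1) is the one-path case of an inequality for arbitrary networks of hidden confounders. The general bound needs more sensitivity parameters, and in return it reflects which confounders affect the treatment and which affect the outcome. Three questions remain:

1. What are the optimal coefficients for $p\ne2$ under strong dependence?
2. How must the constant in Theorem 3 grow with the graph?
3. How much further can the observed outcome distribution tighten these bounds?

## References

Assaad, S., Zeng, S., Pfister, H., Li, F., and Carin, L. (2021). Hölder bounds for sensitivity analysis in causal reasoning. arXiv:2107.04661.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.

Carlen, E., Cordero-Erausquin, D., and Lieb, E. (2013). Asymmetric covariance estimates of Brascamp–Lieb type and related inequalities for log-concave measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

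Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., and Syrgkanis, V. (2026). Long story short: omitted variable bias in causal machine learning. *Rev. Econ. Stat.*; arXiv:2112.13398.

Cinelli, C., Kumor, D., Chen, B., Pearl, J., and Bareinboim, E. (2019). Sensitivity analysis of linear structural causal models. *ICML*.

Ding, P. and Miratrix, L. (2015). To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *J. Causal Inference* 3.

Ding, P. and VanderWeele, T. (2016). Sensitivity analysis without assumptions. *Epidemiology* 27.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Amer. Statist. Assoc.* 118.

Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *Z. Angew. Math. Mech.* 21.

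Geiger, D. and Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence* 4.

Greenland, S. (2003). Quantifying biases in causal models: classical confounding vs collider-stratification bias. *Epidemiology* 14.

Kassabov, M. (2011). Subspace arrangements and property T. *Groups Geom. Dyn.* 5; arXiv:0911.1983.

Lee, W.-C. (2011). Bounding the bias of unmeasured factors with confounding and effect-modifying potentials. *Stat. Med.* 30.

Menz, G. (2014). A Brascamp–Lieb type covariance estimate. arXiv:1402.5160.

Nguyen, T. Q., Dafoe, A., and Ogburn, E. (2019). The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods*; arXiv:1609.00606.

Ohnishi, Y. and Li, F. (2026). Sensitivity analysis for causal mediation: bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724.

Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.

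Peyre, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*; arXiv:1508.06025.

Rajput, S. K. and Kumar, R. (2026). Trail-weighted influence scores for approximate outcome prediction in Bayesian networks. arXiv:2610.27366.

Wright, S. (1934). The method of path coefficients. *Ann. Math. Statist.* 5.

Zhang, Y. and Zhao, Q. (2022). An average-case sensitivity analysis for unmeasured confounding. arXiv:2211.04697.

## A Supplementary Material

### A.1 Proof of Theorem 1

We integrate out $U_n,U_{n-1},\dots$ in turn and track the leave-one-out residuals. The following lemma handles one step.

Fix $i<k$, let $Z$ be as in (3), and write $\rho=\rho_{ik}$. For a function $F$ of $U_{\le k}$, put $PF=E[F|U_i,Z]$ and $QF=E[F|U_k,Z]$.

**Lemma 1.**

*(a) Let $F\in L^p$, $e_i=F-QF$, $e_k=F-PF$ and $e_i'=PF-E[F|Z]$. Then*

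$$\|e_i'-Pe_i\|_p\le\frac{\rho\,(\rho\|e_i\|_p+\|e_k\|_p)}{1-\rho^2}.$$

*(b) Let $F=G_i+d_i=G_k+d_k$ in $L^q$, where $G_i$ is a function of $(U_k,Z)$ and $G_k$ is a function of $(U_i,Z)$. For every $\delta>0$ we can write $PF=c(Z)+d_i'$ with*

$$\|d_i'-Pd_i\|_q\le\frac{\rho\,(\|d_i\|_q+\|d_k\|_q)}{1-\rho}+\delta.$$

*(c) If $p=2$ in (a), then $\|e_i'\|_2\le(\|e_i\|_2+\rho\|e_k\|_2)/\sqrt{1-\rho^2}$.*

*Proof.* (a) Subtracting $E[F|Z]$ from $F$ changes none of the residuals, so assume $E[F|Z]=0$. By (3) and duality, $\|PQF\|_p\le\rho\|QF\|_p$ and $\|QPF\|_p\le\rho\|PF\|_p$. The identities $PF=Pe_i+PQF$ and $QF=Qe_k+QPF$ give

$$\|PF\|_p\le\|e_i\|_p+\rho\|QF\|_p,\qquad\|QF\|_p\le\|e_k\|_p+\rho\|PF\|_p.$$

Hence $\|QF\|_p\le(\rho\|e_i\|_p+\|e_k\|_p)/(1-\rho^2)$. The claim follows because $e_i'-Pe_i=PQF$.

(b) Let $N(g)=\inf_c\|g-c(Z)\|_q$. For a function $g$ of $(U_i,Z)$, the Hahn–Banach theorem gives

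$$N(g)=\sup\{E[fg]:f=f(U_i,Z),\ E[f|Z]=0,\ \|f\|_p\le1\}.$$

For $q=\infty$ this uses that the annihilator of $\{f\in L^1:E[f|Z]=0\}$ consists of the bounded functions of $Z$. The same formula holds with $U_k$ in place of $U_i$. By (3), therefore, $N(PG_i)\le\rho N(G_i)$ and $N(QG_k)\le\rho N(G_k)$.

Since $G_i=QG_k+Q(d_k-d_i)$, we have

$$N(G_i)\le\rho N(G_k)+\|d_i\|_q+\|d_k\|_q,$$

and likewise with $i$ and $k$ exchanged. Thus $N(G_i)\le(\|d_i\|_q+\|d_k\|_q)/(1-\rho)$. Finally, $PF=PG_i+Pd_i$, and we choose $c$ with $\|PG_i-c(Z)\|_q\le\rho N(G_i)+\delta$.

(c) Again assume $E[F|Z]=0$. Put $g=PF=e_i'$, which we may assume is nonzero. Let $r=\|Qg\|_2/\|g\|_2\le\rho$ and $v=g-Qg$. Then

$$\langle v,g\rangle=\|v\|_2^2=(1-r^2)\|g\|_2^2,$$

so the component of $v$ orthogonal to $g$ has norm $r\|v\|_2$. We have $g=QF+e_i-e_k$, with $v\perp QF$ and $e_k\perp g$. Hence

$$\|v\|_2^2=\langle v,e_i\rangle-\langle v,e_k\rangle\le\|v\|_2\big(\|e_i\|_2+r\|e_k\|_2\big).$$

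So $\|g\|_2\le(\|e_i\|_2+r\|e_k\|_2)/\sqrt{1-r^2}$, and the right side increases with $r$. ∎

*Proof of Theorem 1.* Put $\ell_k=E[\ell|U_{\le k}]$ and $m_k=E[m|U_{\le k}]$, so that $\ell_0=1$. By (2),

$$\operatorname{bias}(t)=\sum_kE[(\ell_k-\ell_{k-1})\,m_k].\tag{9}$$

Let $\alpha_i^{(k)},\beta_i^{(k)}$ be the values in (4) after stages $n,\dots,k+1$. Thus $\alpha_k^{(k)}=\alpha_k$ and $\beta_k^{(k)}=\beta_k$. For $i\le k$, let $e_i^{(k)}=\ell_k-E[\ell_k|U_j:j\le k,\ j\ne i]$. We claim that there are functions $d_i^{(k)}$ of $U_{\le k}$ such that $m_k-d_i^{(k)}$ does not depend on $U_i$, and

$$\big\|e_i^{(k)}-E[\Delta_{iT}|U_{\le k}]\big\|_p\le\alpha_i^{(k)}-a_i,\qquad\big\|d_i^{(k)}-E[\Delta_{iY}|U_{\le k}]\big\|_q\le\beta_i^{(k)}-b_i.\tag{10}$$

The second inequality holds up to an arbitrarily small error, arising from finitely many uses of $\delta$. We let this error tend to zero at the end.

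For $k=n$, we have $e_i^{(n)}=\Delta_{iT}$ and take $d_i^{(n)}=\Delta_{iY}$. Suppose (10) holds at level $k$. Then $\|e_i^{(k)}\|_p\le\alpha_i^{(k)}$ and $\|d_i^{(k)}\|_q\le\beta_i^{(k)}$. Apply Lemma 1(a) to $\ell_k$ and Lemma 1(b) to $m_k$. As $P$ is a contraction, the left sides of (10) grow by at most

$$\frac{\rho_{ik}(\rho_{ik}\alpha_i^{(k)}+\alpha_k^{(k)})}{1-\rho_{ik}^2}=\alpha_i^{(k-1)}-\alpha_i^{(k)},\qquad\frac{\rho_{ik}(\beta_i^{(k)}+\beta_k^{(k)})}{1-\rho_{ik}}=\beta_i^{(k-1)}-\beta_i^{(k)}.$$

This proves (10) at level $k-1$.

The function $\ell_k-\ell_{k-1}=e_k^{(k)}$ has mean zero given $U_{\le k-1}$. So the $k$th term of (9) equals $E[e_k^{(k)}d_k^{(k)}]$. Write $\varphi=E[\Delta_{kT}|U_{\le k}]$ and $\psi=E[\Delta_{kY}|U_{\le k}]$. By (10) and Hölder's inequality,

$$\begin{aligned}|E[e_k^{(k)}d_k^{(k)}]|&\le E|\varphi\psi|+a_k(\beta_k-b_k)+(\alpha_k-a_k)\beta_k\\&=E|\varphi\psi|+\alpha_k\beta_k-a_kb_k.\end{aligned}$$

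A weight $w(U_k)$ passes inside both conditional expectations. Hölder's and Jensen's inequalities therefore give $E|\varphi\psi|\le D_k$, which proves (5).

For $p=2$, note that $\|m-E[m|U_{-k}]\|_2\le b_k$. Iterating Lemma 1(c) for both $\ell$ and $m$ gives $\|\ell_k-\ell_{k-1}\|_2\le\alpha_k^*$ and $\|m_k-m_{k-1}\|_2\le\beta_k^*$. Replace $m_k$ by $m_k-m_{k-1}$ in (9) and apply Cauchy–Schwarz.

For $n=1$, (2) reads $\operatorname{bias}(t)=E[\Delta_{1T}\Delta_{1Y}]$, and Hölder's inequality applies directly. ∎

### A.2 Proof of Theorem 2

The upper bounds are Theorem 1. For the lower bounds it suffices to give a law of $U$, a function $m$, and a function $\ell$ with mean one and values in $(0,2)$. We then take $T$ binary with $p(t|u)=\ell(u)/2$, and $Y=m(U)$.

*(i)* Let $U_k=\sum_{i<k}\gamma_{ik}U_i+N_k$, where the $N_k$ are independent standard normal variables. For $i\le k$, let $s_{i,k}$ be the standard deviation of $U_i$ given the other components of $U_{\le k}$. Choose the coefficients successively as

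$$\gamma_{ik}=\frac{\rho_{ik}}{s_{i,k-1}\sqrt{1-\rho_{ik}^2}}.$$

The precision matrix of $U_{\le k}$ has $(k,k)$ entry $1$, $(i,k)$ entry $-\gamma_{ik}$, and $(i,i)$ entry $s_{i,k-1}^{-2}+\gamma_{ik}^2$. Hence

$$s_{k,k}=1,\qquad s_{i,k}=s_{i,k-1}\sqrt{1-\rho_{ik}^2},$$

and the correlation of $U_i$ and $U_k$ given $Z$ is $\gamma_{ik}s_{i,k}=\rho_{ik}$. The maximal correlation of a bivariate normal pair equals its absolute correlation (Gebelein, 1941). So $B^2_{ik}=\rho_{ik}$.

Consider a linear function $\sum_{i\le k}c_iU_i$ with $c_i\ge0$. Its $i$th leave-one-out residual has norm $c_is_{i,k}$. Integrating out $U_k$ changes $c_i$ to $c_i+\gamma_{ik}c_k$, so this norm becomes

$$(c_i+\gamma_{ik}c_k)\,s_{i,k-1}=\frac{c_is_{i,k}+\rho_{ik}\,c_ks_{k,k}}{\sqrt{1-\rho_{ik}^2}}.$$

This is exactly the recursion for $\alpha^*$ and $\beta^*$. Take

$$f=\sum_k\frac{a_kU_k}{s_{k,n}},\qquad m=\sum_k\frac{b_kU_k}{s_{k,n}},\qquad g_k=E[m|U_{-k}].$$

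The martingale increments of $f$ and $m$ are $\alpha_k^*N_k$ and $\beta_k^*N_k$. Thus $\operatorname{Var}f=\sigma^2$, $\operatorname{Cov}(f,m)=\mathcal B^*$ and $B^2_{kY}=b_k$.

For $0<c<1$, let $\ell=1+\max(-c,\min(f,c))$. It has mean one by symmetry. A 1-Lipschitz map does not increase conditional variance, so $B^2_{kT}\le a_k$. Gaussian integration by parts gives

$$\operatorname{bias}(t)=P(|f|<c)\operatorname{Cov}(f,m).$$

Letting $c\uparrow1$ proves (i). If $\sigma=0$, all terms in (i) vanish.

*(ii)* Let $r=\max\rho_{ik}$. We may assume that $r$ is small in terms of $n$, since otherwise a large $C_n$ makes the claim trivial. Let $\eta=Kr<1$, with $K$ depending only on $n$ and chosen below. Define signs $U_k\in\{-1,1\}$ by

$$E[U_k|U_{\le k-1}]=(1-\eta)\sum_{i<k}\rho_{ik}U_i.$$

Each $U_k$ has mean zero, and each configuration has probability $2^{-n}(1+O(r))$, uniformly in $\eta$. So the conditional mean of any sign given any of the others is $O(r)$.

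Given $Z$, let $f$ be a function of one of $U_i,U_k$ and $g$ a function of the other. Both are affine, with slopes $c$ and $c'$, say. Their conditional $L^1$ norms, and hence their conditional $L^p$ and $L^q$ norms, are at least $(1-O(r))|c|$ and $(1-O(r))|c'|$. Their conditional covariance is $cc'(1-\eta)\rho_{ik}\operatorname{Var}(U_i|Z)$. Hölder's inequality over $Z$ gives

$$B^p_{ik}\le(1-\eta)(1+O(r))\rho_{ik}.$$

Take $\ell=1+(1-\eta)\sum_ka_kU_k$, $m=\sum_kb_kU_k$ and $g_k=m-b_kU_k$. Then $B^q_{kY}=b_k$ and $|\Delta_{kT}|\le(1-\eta)(1+O(r))a_k$. For $K$ large enough, the model lies in $\mathcal M_p(a,b,\rho)$.

The functions $\ell_k$ and $m_k$ are affine. Their coefficients start from $(1-\eta)a$ and $b$, and follow (4) with $\rho_{ik}$ replaced by $(1-\eta)\rho_{ik}$ and the denominators removed. All terms are nonnegative, so the coefficients of $U_k$ in $\ell_k$ and $m_k$ are at least $(1-O(r))\alpha_k$ and $(1-O(r))\beta_k$. Since $\operatorname{Var}(U_k|U_{\le k-1})=1-O(r^2)$, (9) gives $\operatorname{bias}(t)\ge(1-O(r))\mathcal B$. ∎

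### A.3 Proof of Theorem 3(i)

Write $\operatorname{osc}f=\sup f-\inf f$. A *mixed difference* of $H$ in two arguments is $H(v,w)-H(v',w)-H(v,w')+H(v',w')$, with any other arguments fixed.

**Lemma 2.**

*(a) If $\pi,\pi'$ are probability densities with $|\log(\pi/\pi')|\le2\lambda$, and $\operatorname{osc}H\le2\mu$, then*

$$\Big|\log\int e^H\pi-\log\int e^H\pi'\Big|\le2(\lambda\otimes\mu).$$

*(b) If $\nu$ is a finite nonzero measure, $\operatorname{osc}f\le4\lambda$ and $\operatorname{osc}g\le4\mu$, then*

$$\Big|\log\frac{\nu(e^{f+g})\,\nu(1)}{\nu(e^f)\,\nu(e^g)}\Big|\le4(\lambda\otimes\mu).$$

*(c) If the log density of $(U_i,U_k)$ given $Z$ has all mixed differences at most $4\kappa$, then $B^p_{ik}\le\tanh2\kappa$ and $B^2_{ik}\le\tanh\kappa$.*

*Proof.* If $F>0$ and $\operatorname{osc}\log F\le2\mu$, then the harmonic mean $c$ of $\inf F$ and $\sup F$ satisfies

$$|F-c|\le F\tanh\mu.\tag{11}$$

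(a) We have $|\pi-\pi'|\le(\pi+\pi')\tanh\lambda$. By (11),

$$\Big|\int e^H(\pi-\pi')\Big|=\Big|\int(e^H-c)(\pi-\pi')\Big|\le\tanh\lambda\tanh\mu\int e^H(\pi+\pi'),$$

which is equivalent to the claim.

(b) Normalize $\nu$ and put $A=e^{4\lambda}$, $B=e^{4\mu}$. After rescaling, $e^f=1+(A-1)\xi$ and $e^g=1+(B-1)\zeta$, with $\xi,\zeta\in[0,1]$. By symmetry, assume that their means satisfy $s=\nu(\xi)\le r=\nu(\zeta)$. Then $\operatorname{Cov}(\xi,\zeta)\le s(1-r)$, so the ratio in (b) is at most

$$1+\frac{(A-1)(B-1)\,s(1-r)}{(1-s+As)(1-r+Br)}.$$

This increases with $s$, so take $s=r$. By Cauchy–Schwarz, the denominator is then at least $r(1-r)(\sqrt A+\sqrt B)^2$. The ratio is therefore at most

$$\Big(\frac{\sqrt{AB}+1}{\sqrt A+\sqrt B}\Big)^2=e^{4(\lambda\otimes\mu)}.$$

Applying this to $f$, $-g$ and the measure $e^g\nu$ bounds the reciprocal.

(c) Work conditionally on $Z$; Hölder's inequality over $Z$ then gives (3). The argument is symmetric in the two variables. Let $R(v,w)$ be their density relative to the product of their marginals. Let $\nu$ be the second marginal, and put $Kf(v)=\int R(v,w)f(w)\,\nu(dw)$.

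Integrating $R(v,w)R(v',w')\le e^{4\kappa}R(v,w')R(v',w)$ over $v'$ gives $\operatorname{osc}\log R(v,\cdot)\le4\kappa$. For centered $f$, (11) yields $|Kf|\le\tanh(2\kappa)\,K|f|$. Hence $|E[fg]|\le\tanh(2\kappa)E|fg|$, which gives the first claim.

For the second, let $r\ge s$ be the probabilities of one event for the second variable, given two values of the first. Their odds ratio is at most $e^{4\kappa}$. Put $y=\sqrt{r(1-s)}$ and $z=\sqrt{s(1-r)}$. Then $y+z\le1$ and $y\le e^{2\kappa}z$, so

$$r-s=y^2-z^2\le(y+z)^2\tanh\kappa\le\tanh\kappa.$$

Thus $K$ and its adjoint $K^*$ each contract oscillations by the factor $\tanh\kappa$. For bounded centered $f$ with $\|f\|_2=1$, the spectral theorem and Jensen's inequality give

$$\|Kf\|_2^{2N}\le\langle f,(K^*K)^Nf\rangle\le(\tanh\kappa)^{2N}\operatorname{osc}f.$$

Letting $N\to\infty$ gives $\|Kf\|_2\le\tanh\kappa$. Bounded functions are dense, so the claim follows. ∎

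*Proof of Theorem 3(i).* Fix the observed arguments at $x$, and define

$$H_n(u)=\sum_{v\in X}\log p_v,\qquad H_{k-1}=\log\int e^{H_k}p_k\,du_k.$$

These functions are bounded by Assumption 3. The density of $U_{\le k}$ given $x$ is proportional to $e^{H_k}\prod_{j\le k}p_j$.

We claim that, at the start of stage $k$ of (8), changing $u_i$ changes $H_k$ by at most $2h_i$, and the mixed differences of $H_k$ in $(u_i,u_j)$ are at most $4J_{ij}$. This suffices. Indeed, $\log p_k$ has mixed differences at most $4\lambda_{ik}$ in $(u_i,u_k)$, and the earlier $p_j$ do not involve $u_k$. So Lemma 2(c) applies with $\kappa=\kappa_{ik}$.

The claim holds for $k=n$, because a mixed difference is a difference of two single differences in either argument. Suppose it holds at $k$. To bound a single difference of $H_{k-1}$, change $u_i$ first in $H_k$ and then in $p_k$. By Lemma 2(a), the total change is at most $2h_i+2(\lambda_{ik}\otimes h_k)$.

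For mixed differences, label two values of $u_i$ and two values of $u_j$ by $\pm1$, and fix the other arguments. Let $\pi_{rr'}$ and $H_{ss'}$ be the resulting versions of $p_k$ and $H_k$, as functions of $u_k$. Put

$$L(r,r',s,s')=\log\int e^{H_{ss'}}\pi_{rr'}.$$

We must bound the mixed difference in which $(r,s)$ move together and $(r',s')$ move together. Telescoping each move writes it as a sum of four mixed differences of $L$.

- **In $(s,s')$.** Write $H_{ss'}=A_0+sA_1+s'A_2+ss'A_3$. Then $|A_3|\le J_{ij}$, $\operatorname{osc}2A_1\le4J_{ik}$ and $\operatorname{osc}2A_2\le4J_{jk}$. Dropping $A_3$ costs at most $4J_{ij}$. Lemma 2(b), with $f=2A_1$ and $g=2A_2$, bounds the rest by $4(J_{ik}\otimes J_{jk})$.
- **In $(r,s')$.** Lemma 2(b), with $f=\log(\pi_{+r'}/\pi_{-r'})$ and $g=H_{s+}-H_{s-}$, gives $4(\lambda_{ik}\otimes J_{jk})$.
- **In $(s,r')$.** The same argument gives $4(J_{ik}\otimes\lambda_{jk})$.
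- **In $(r,r')$.** Two applications of Lemma 2(a), in whichever argument is weaker, give $4(\min(\lambda_{ik},\lambda_{jk})\otimes h_k)$.

The sum is four times the updated $J_{ij}$. ∎

### A.4 Proof of Theorem 3(ii)

The inequality $S_p^G\le\mathcal B$ follows from part (i) and Theorem 1. Write $\theta_e=\tanh\lambda_e$. Every node counts as its own ancestor.

**Lemma 3.** *Let $S$ be a set of edges of $G$ that leave hidden nodes, and add the edges $U_i\to T$ and $U_j\to Y$. Suppose there is a chain $T=z_0,z_1,\dots,z_r=Y$ whose interior members are covariates, and whose consecutive members have a common hidden ancestor in this subgraph. Then the subgraph contains an open route.*

*Proof.* Take a shortest chain. Its members are distinct, and no hidden node is an ancestor of two nonconsecutive members. Let $k_l$ be the last common hidden ancestor of $z_{l-1}$ and $z_l$ in the topological order. Choose directed paths $L_l$ from $k_l$ to $z_{l-1}$ and $R_l$ from $k_l$ to $z_l$. They meet only at $k_l$.

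Two of these paths with different endpoints can meet only if the endpoints are consecutive, say $z_l$ and $z_{l+1}$. The meeting point cannot lie on $R_l$, since $k_l$ would then be an ancestor of $z_{l-1}$ and $z_{l+1}$. For the same reason it cannot lie on $L_{l+2}$. So the two paths are $L_{l+1}$ and $R_{l+1}$.

It remains to treat $R_l$ and $L_{l+1}$, which share the endpoint $z_l$. Let $c_l$ be the first node of $R_l$ that lies on $L_{l+1}$. By the previous paragraph, it differs from $k_l$ and $k_{l+1}$. Delete the part of $L_{l+1}$ after $c_l$. By acyclicity, the remaining part meets $R_l$ only at $c_l$. The result is a path from $T$ to $Y$ with colliders $c_l$, together with disjoint directed paths from each $c_l$ to $z_l$. ∎

**The bound $\mathcal B\le CW$.** For a set $S$ of edges of $G$ leaving hidden nodes, put

$$\omega(S)=\prod_v\min\{\theta_e:e\in S\text{ enters }v\},$$

where an empty minimum is one. Then $\omega(S\cup S')\ge\omega(S)\omega(S')$, and deleting edges cannot decrease $\omega$. A route whose edges in $G$ form the set $S$ has weight $a_ib_j\,\omega(S)$.

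Write $i\sim_Sj$ if there is a sequence of at least two hidden nodes, possibly repeated, from $i$ to $j$ in which consecutive nodes have a common observed descendant along $S$. This relation is symmetric and transitive, and persists when $S$ grows. Also, if $i\to k$ lies in $S$ and $k\sim_Sj$, then $i\sim_Sj$.

Let $\lesssim$ hide constants of the kind allowed for $C$. We have $\lambda_e\lesssim\theta_e$, and concavity of $\tanh$ gives $\lambda\otimes\mu\le\lambda\tanh\mu\le\lambda\mu$. Induction through (8) gives, at every stage,

$$h_i\lesssim\max\{\omega(S):i\sim_Si\},\qquad J_{ij}\lesssim\max\{\omega(S):i\sim_Sj\},$$

where an empty maximum is zero. For the initial values, take one or two edges into a covariate. For each product in (8), take the union of the sets for its two factors. In the last term of the update for $J_{ij}$, the factor $\min(\lambda_{ik},\lambda_{jk})$ corresponds to the set $\{i\to k,\ j\to k\}$. It follows that

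$$\rho_{ik}\lesssim\max\{\omega(S):(i\to k)\in S\text{ or }i\sim_Sk\}.$$

The $\kappa_{ik}$ are bounded, so the denominators in (4) are bounded away from zero. Say that $k$ *reaches* $i$ in $S$ if, for some ancestor $k'$ of $i$ along $S$, either $k=k'$ or $k\sim_Sk'$. If $k$ reaches $i$, then so does every $l$ with $(l\to k)\in S$ or $l\sim_Sk$. Induction through (4) therefore gives

$$\alpha_k\lesssim\max\{a_i\,\omega(S):k\text{ reaches }i\text{ in }S\},$$

and the same for $\beta_k$ with $b$ in place of $a$.

Taking unions once more, each nonzero product satisfies $\alpha_k\beta_k\lesssim a_ib_j\,\omega(S)$ for some $i,j,S$ such that $k$ reaches both $i$ and $j$. Then an ancestor of $i$ and an ancestor of $j$ are equal or related by $\sim_S$. This supplies the chain required by Lemma 3. The resulting route has weight at least $a_ib_j\,\omega(S)$, so $\alpha_k\beta_k\lesssim W$. Summing over $k$ proves the bound.

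**The bound $S_p^G\ge W/2$.** Take a route of weight $W$, with end nodes $U_i$ and $U_j$. Let every node of $G$ be a sign. If $v$ has parents on the route, let $\theta_v$ be the smallest $\theta_e$ among the route edges entering it. Set $v$ equal to the product of those parents times an independent sign $\xi_v$ with mean $\theta_v$. Let all other nodes be independent fair signs. Changing a route parent multiplies $p_v$ by at most $(1+\theta_v)/(1-\theta_v)$, so Assumption 3 holds.

Let $k_1,\dots,k_r$ be the values at the successive source nodes of the route, and $z_1,\dots,z_{r-1}$ the values at its covariates. Each $z_l$ is $k_lk_{l+1}$ times a product of noise signs. Given the noise, $(k_1,z_1,\dots,z_{r-1})$ is therefore uniform, so it is independent of the noise. Moreover, $U_i$ is $k_1$ times a product of noise signs, and

$$U_iU_j=\prod_lz_l\prod_v\xi_v.$$

Hence $E[U_i|x]=0$ and $|E[U_iU_j|x]|=\prod_v\theta_v$ for every $x$.

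Take $\ell=1+a_iU_i/2$, $p(t|u,x)=\ell/2$ and $Y=m=b_jU_j$. Use the centerings $g_j=0$ and $g_k=m$ for $k\ne j$. Then $B^p_{iT}\le a_i$ and $B^q_{jY}=b_j$, and all other treatment and outcome parameters vanish. By (2),

$$|\operatorname{bias}(t)|=\tfrac12a_ib_j\prod_v\theta_v=\tfrac12W.\qquad∎$$
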